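# Decentralized Optimization with Coupled Constraints and Symmetric Costs: Gradient Complexity $d^{3/2}$ in the Local Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $\sum_{i=1}^n f_i(x_i)$ under the coupled constraint $\sum_{i=1}^n(\mathbf A_ix_i-b_i)=0$, when every $f_i$ is an even convex function of at most $d$ variables. The known optimal number of gradient rounds, of order $\sqrt{\kappa_f}$, is a worst case over all local dimensions. We determine how it changes when $d$ is bounded.

At any fixed relative accuracy, the deterministic complexity is $\min\{\sqrt{\kappa_f},\,nd,\,d^{3/2}\}$ up to logarithmic factors. Coupling can therefore raise the number of rounds by a factor of about $\sqrt d$ over the $d$ needed by one node, and no further. For squared norms, the upper bound is attained by a simple decentralized method whose gradient complexity does not depend on $n$.

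## 1 Introduction

We are concerned with the problem
$$
F^*=\min_{x_1,\dots,x_n\in\mathbb R^d}\ F(x):=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(\mathbf A_ix_i-b_i)=0, \tag{1}
$$
where node $i$ of a network holds $f_i$, $\mathbf A_i\in\mathbb R^{m\times d}$ and $b_i\in\mathbb R^m$. For smooth strongly convex costs with condition number $\kappa_f$, Yarmoshik et al. [1] solve (1) in $O(\sqrt{\kappa_f}\log(1/\varepsilon))$ gradient rounds. Their matching lower bound uses infinite-dimensional local variables.

In consensus optimization, a small local dimension makes the whole problem small. This is not so in (1), where $d$ can be modest while both the primal and the dual problem are huge. An isolated node needs about $d$ gradients, and $d$ rounds also suffice for (1) when all costs are quadratic. *Do about $d$ rounds suffice for non-quadratic costs, and if not, what does the coupling cost?*

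We answer this question for symmetric costs, $f_i(-x)=f_i(x)$. Such costs appear in each of the following settings.

- **Optimal exchange.** Agents share an imbalance in $d$ commodities, and each pays for the size of its deviation from a nominal plan.
- **Problems on graphs.** An undirected link carries $d$ commodities, its cost is unchanged when all flows are reversed, and flow conservation couples the links.
- **Vertical federated learning.** Each party owns $d$ features and a structured norm, and the parties seek an interpolating model of least total norm.

**Paper organization.** Section 2 compares our results with earlier work, and Section 3 fixes the model. Section 4 develops the tools, and Section 5 states the upper and lower bounds. All proofs are in the appendix.

## 2 Related work and our contribution

The theory of [1] has been extended to composite objectives [2] and to mixed affine constraints [3, 4]. These bounds do not use the local dimension.

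Cutting-plane methods [5] need $\widetilde O(nd)$ rounds. Dong et al. [6] reduce the total number of oracle calls to $\widetilde O(nd)$, but choose the calls one after another. For squared norms, one can round each norm within a factor $O(d)$ and run the subgradient method in relative scale [7], which takes $\widetilde O(d^2)$ rounds. Local approximations of quality $O(d^2)$ are used similarly for decomposable submodular functions in [8].

| Reference | Costs | Gradient rounds |
|---|---|---|
| [1] | smooth, strongly convex | $\sqrt{\kappa_f}$ |
| [5, 6] | convex | $nd$ |
| Rounding and [7] | squared norms | $d^2$ |
| This work, upper bound | even, convex | $d^{3/2}$ |
| This work, lower bound | smooth, strongly convex squared norms | $\min\{\sqrt{\kappa_f},nd,d^{3/2}\}$ |

*Table 1: Complexity at fixed relative accuracy, with logarithms omitted.*

To our knowledge, both the $d^{3/2}$ upper bound and the matching lower bound are new. They build on the following known ideas.

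- Our rounding uses Khachiyan's update [9] and, as in [6], keeps an inner and an outer approximation.
- Rank-one metric updates and their determinant analysis appear in [10] and [7, Chapter 7]. Our inner loop is the Chambolle–Pock iteration [11].
- For general even costs we use multiplicative weights [12] and the split of a vector into magnitude and direction [13].
- The lower bound combines a resisting oracle [5], the ball-versus-polytope ambiguity of [14], and local smoothing [15]. A wall that hides undiscovered directions also appears in [16].

## 3 Mathematical setting and assumptions

We write $|\cdot|$ for the Euclidean norm and $\|x\|_H^2=x^\top Hx$. The feasible set of (1) is $\mathcal X$, and $x^*$ is a solution. We assume $\mathcal X\ne\emptyset$ and $0\notin\mathcal X$. Smaller blocks are padded to dimension $d$.

**Assumption 1.** Each $f_i$ is convex and even, and $\frac{\mu_f}2|x|^2\le f_i(x)\le\frac{L_f}2|x|^2$ with known $L_f\ge\mu_f>0$. We put $\kappa_f=L_f/\mu_f$.

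Every even, $L_f$-smooth, $\mu_f$-strongly convex function vanishing at $0$ qualifies. Smoothness is not required.

**Assumption 2.** We know $L_{\mathbf A}\ge\max_i\sigma_{\max}^2(\mathbf A_i)$ and $0<\mu_{\mathbf A}\le\lambda_{\min}^+(\frac1n\sum_i\mathbf A_i\mathbf A_i^\top)$, and put $\kappa_{\mathbf A}=L_{\mathbf A}/\mu_{\mathbf A}$. The network has a gossip matrix with condition number $\kappa_{\mathbf W}$, as in [1]. Moreover, $b_1=\dots=b_n$.

One preliminary averaging arranges the last condition. Assumption 2 is used only in Proposition 1 and Theorem 1.

In a *gradient round*, each node receives the value and a subgradient of its cost at one point of its choice.

**Definition 1.** For $\alpha\ge1$, an *$\alpha$-solution* is a point $x\in\mathcal X$ with $F(x/\alpha)\le F^*$.

The allocation $x/\alpha$ meets a $1/\alpha$ share of the demand at no more than the optimal cost. For squared norms, the condition is simply $F(x)\le\alpha^2F^*$.

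## 4 Derivation of the algorithm

### 4.1 Local rounding

A *$\delta$-support vector* of a norm $\|\cdot\|$ at $x$ is a vector $g$ such that $|\langle g,z\rangle|\le\|z\|$ for all $z$ and $\|x\|\le(1+\delta)\langle g,x\rangle$. A subgradient of $\frac12\|\cdot\|^2$ at $x\neq0$, divided by $\|x\|$, is a $0$-support vector. At $x=0$ we take $g=0$.

**Lemma 1.** Let $a|x|\le\|x\|\le a\sqrt\kappa\,|x|$ on $\mathbb R^d$, with $a$ and $\kappa$ known. Using at most $d\log_2\kappa$ requests for $1$-support vectors, one can find $V\succ0$ such that
$$
\|x\|_V\le\|x\|\le8d\,\|x\|_V\quad\text{for all }x. \tag{2}
$$

### 4.2 Rank-one updates

By symmetry, every support vector gives a quadratic minorant $\langle g,\cdot\rangle^2\le\|\cdot\|^2$. The nodes will accumulate these minorants.

**Lemma 2.** Let $H\succ0$, $H^+=H+gg^\top$, $\sigma=g^\top H^{-1}g$ and $c=(H^+)^{-1}Hx$. Then, for all $z$,
$$
\|z-x\|_H^2+\langle g,z\rangle^2=\|z-c\|_{H^+}^2+\frac{\langle g,x\rangle^2}{1+\sigma}.
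$$

A large $\sigma$ means that $g$ was poorly represented in $H$. The next lemma limits this effect. Throughout, $\tau=8d^{3/2}$.

**Lemma 3.** Let $V$ satisfy (2), and let $|\langle g^t,\cdot\rangle|\le\|\cdot\|$ for $t=1,\dots,T$. Let $0<\pi^t\le\bar\pi^t$, where $\bar\pi^t$ is nondecreasing and $\bar\pi^T\le R\bar\pi^1$. Define
$$
H^t=\tau\bar\pi^tV+\sum_{s<t}\pi^sg^s(g^s)^\top,\qquad\sigma^t=\pi^t(g^t)^\top(H^t)^{-1}g^t.
$$
Then $\sum_{t=1}^T\sigma^t\le\tau\big(2+\log R+\log(1+T/\tau)\big)$.

Informally, starting from $\tau V$ causes a bias of order $\tau$. Each node then meets about $d$ poorly represented gradients, each costing up to $d^2/\tau$. The two losses balance at $\tau\approx d^{3/2}$.

### 4.3 Communication-friendly reformulation

We handle the constraint with the lifting and Chebyshev preconditioning of [1]. Let $\mathbf A=\operatorname{diag}(\mathbf A_1,\dots,\mathbf A_n)$, and let $\mathbf b$ stack the $b_i$.

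**Proposition 1** ([1], Lemmas 1–4 and the proof of Theorem 1, rescaled)**.** Under Assumption 2, there are symmetric positive semidefinite matrices $\widetilde{\mathbf W}$ and $\mathbf P$ with the following properties.

1. The range of $\widetilde{\mathbf W}$ is $\{y\in(\mathbb R^m)^n:\sum_iy_i=0\}$, and its positive eigenvalues are at least $\sqrt{L_{\mathbf A}}$. Hence $\mathcal X$ is the set of $x$-parts of $\mathcal U=\{(x,y):\mathbf Ax+\widetilde{\mathbf W}y=\mathbf b\}$.
2. The kernel of $\mathbf P$ is the direction space of $\mathcal U$, and its positive eigenvalues lie in $[1/2,1]$.
3. The vector $\operatorname{res}(u)=\mathbf P(u-u')$, for any $u'\in\mathcal U$, can be computed with $O(\sqrt{\kappa_{\mathbf A}})$ multiplications by $\mathbf A,\mathbf A^\top$ and $O(\sqrt{\kappa_{\mathbf A}\kappa_{\mathbf W}})$ communication rounds.

## 5 Main results

### 5.1 Algorithm

First let $f_i=\frac12\|\cdot\|_{(i)}^2$ for unknown norms $\|\cdot\|_{(i)}$. Below, $H^t=\operatorname{diag}(H_1^t,\dots,H_n^t)$.

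**Algorithm 1.** Parameters: integers $T,M\ge1$ and $\beta=\sqrt{L_f\mu_f}$.

1. Node $i$ finds $V_i$ by Lemma 1 and sets $H_i^1=\tau V_i$, $c_i^1=0$. Set $u^0=z^0=0$.
2. For $t=1,\dots,T$:
   - For $k=(t-1)M+1,\dots,tM$, compute
   $$
   \begin{aligned}
   u^k&=\arg\min_{u=(x,y)}\ \tfrac12\|x-c^t\|_{H^t}^2+\langle z^{k-1}+\beta\operatorname{res}(u^{k-1}),u\rangle+\tfrac\beta2|u-u^{k-1}|^2,\\
   z^k&=z^{k-1}+\beta\operatorname{res}(u^k).
   \end{aligned}
   $$
   - Let $\tilde x^t$ be the mean of the $x$-parts of these $M$ iterates. In one gradient round, node $i$ obtains a $0$-support vector $g_i^t$ at $\tilde x_i^t$.
   - Set $H_i^{t+1}=H_i^t+g_i^t(g_i^t)^\top$ and $c_i^{t+1}=(H_i^{t+1})^{-1}H_i^t\tilde x_i^t$.
3. Return the mean $\bar u=(\bar x,\bar y)$ of $u^1,\dots,u^{TM}$.

Each minimization splits over the nodes and requires one $d\times d$ linear solve per node.

Let $\hat u=(\hat x,\hat y)$ be the Euclidean projection of $\bar u$ onto $\mathcal U$. Starting from $\bar u$, each step $u\leftarrow u-\operatorname{res}(u)$ at least halves the distance to $\hat u$ and uses no gradients.

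**Theorem 1.** Let $f_i=\frac12\|\cdot\|_{(i)}^2$, let Assumptions 1 and 2 hold, and put $N=TM$. Then $\hat x$ is an $\alpha$-solution with
$$
\alpha=1+\frac\tau T\Big(2+\log\Big(1+\frac T\tau\Big)\Big)+\frac{2\sqrt{\kappa_f}}N.
$$
Algorithm 1 uses at most $d\log_2\kappa_f+T$ gradient rounds, $O(N\sqrt{\kappa_{\mathbf A}})$ matrix multiplications and $O(N\sqrt{\kappa_{\mathbf A}\kappa_{\mathbf W}})$ communication rounds.

For $\alpha=1+\varepsilon\le2$, it suffices to take $T=O(d^{3/2}\varepsilon^{-1}\log(2/\varepsilon))$ and $N=O(T+\sqrt{\kappa_f}/\varepsilon)$. At fixed accuracy and for $\kappa_f\ge d^3$, the matrix and communication counts thus have the same order as in [1], while the gradient count becomes $O(d^{3/2}+d\log\kappa_f)$.

### 5.2 General symmetric costs

The same exponent holds for packing constraints on unknown norms. Write $\mathbf n(x)=(\|x_j\|_{(j)})_{j=1}^J$.

**Proposition 2.** Let $0<\varepsilon\le1/10$. Consider $J$ norms on $\mathbb R^d$ with known matrices $V_j$ satisfying (2), and a known closed convex set $\mathcal Y$. Let $C$ be a nonnegative $R\times J$ matrix in which every column has largest entry $1$. Suppose that $C\mathbf n(x^\circ)\le\mathbf 1$ for some $x^\circ\in\mathcal Y$.

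Then $O(d^{3/2}\varepsilon^{-3}\log^2(dJR/\varepsilon))$ rounds, each requesting one $\varepsilon$-support vector per norm, suffice to find $\bar x\in\mathcal Y$ with $C\mathbf n(\bar x)\le(1+O(\varepsilon))\mathbf 1$.

A single row gives a sum of norms, and $C=I$ gives a maximum of norms. Applying the proposition to the sublevel sets of the costs yields the general result.

**Theorem 2.** Under Assumption 1, for $0<\varepsilon\le1$, a deterministic algorithm finds a $(1+\varepsilon)$-solution of (1) in
$$
d^{3/2}\cdot\operatorname{poly}\big(1/\varepsilon,\log(2nd\kappa_f)\big)
$$
gradient rounds.

Theorem 2 bounds gradient rounds only. Its algorithm pools the information of all nodes between rounds.

### 5.3 Lower bounds

We allow any deterministic algorithm. It knows all $\mathbf A_i$ and $b_i$, and it may communicate and compute without limit between gradient rounds. No linear-span restriction is imposed.

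**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $d\ge2$ and $1\le\alpha\le c\sqrt d/\log d$, and let $T$ be an integer with
$$
1\le T\le c\min\Big\{\frac{\sqrt{\kappa_f}}\alpha,\ nd,\ \frac{d^{3/2}}{\alpha\log d}\Big\}.
$$
For every deterministic algorithm making $T$ gradient rounds, there is an instance of (1) on which it fails to return an $\alpha$-solution. In this instance, the $f_i$ are smooth, strongly convex squared norms with condition number at most $\kappa_f$.

**Corollary 1.** Fix $\alpha>1$. For even, $L_f$-smooth, $\mu_f$-strongly convex costs vanishing at $0$, the deterministic gradient complexity of finding an $\alpha$-solution is
$$
\min\{\sqrt{\kappa_f},\ nd,\ d^{3/2}\},
$$
up to factors polylogarithmic in $nd\kappa_f$ and an additive constant.

For squared norms, the $d^{3/2}/\alpha$ terms of Theorems 1 and 3 differ by a single factor $\log d$ whenever $2\le\alpha\le c\sqrt d/\log d$.

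For $n\le\sqrt d/\log d$ and large $\kappa_f$, Theorem 3 requires $\Omega(nd)$ rounds. Up to logarithms, this is the *total* number of calls in [6]. In that range, querying all nodes at once is essentially no faster in the worst case than querying them one at a time.

Theorem 3 does not cover randomized algorithms, or the conjugate oracle $\nabla f_i^*$ that the model of [1] also permits. We do not claim that the dependence on $\varepsilon$ in Theorems 1 and 2 is optimal.

# Appendix

## A Missing proofs from Section 4

### A.1 Proof of Lemma 1

We maintain $U,V\succ0$ with
$$
\|x\|_V\le\|x\|\le\|x\|_{U^{-1}}\quad\text{for all }x,
$$
starting from $V=a^2I$ and $U=I/(a^2\kappa)$. The right inequality is equivalent to $\|w\|_U\le\|w\|_*$ for all $w$, where $\|\cdot\|_*$ is the dual norm. The invariant implies $\det(UV)\le1$, and initially $\det(UV)=\kappa^{-d}$.

If $U^{-1}\preceq64d^2V$, then (2) holds and we stop. Otherwise choose $x$ with $\|x\|_{U^{-1}}>8d\|x\|_V$ and request a $1$-support vector $g$ at $x$. Rescale $x$ so that $\langle g,x\rangle=1/2$, which gives $\|x\|\le1$. With $\theta=1/(2d)$, update
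$$
V\leftarrow(1-\theta)V+\theta gg^\top,\qquad U\leftarrow(1-\theta)U+\theta xx^\top.
$$
The invariant persists because $|\langle g,\cdot\rangle|\le\|\cdot\|$ and $|\langle\cdot,x\rangle|\le\|\cdot\|_*$.

Before the update, $\|g\|_{V^{-1}}\|x\|_V\ge1/2$, so $\|g\|_{V^{-1}}\|x\|_{U^{-1}}>4d$. The update therefore multiplies $\det(UV)$ by at least
$$
(1-\theta)^{2d}\big(1+\theta\|g\|_{V^{-1}}^2\big)\big(1+\theta\|x\|_{U^{-1}}^2\big)\ge\tfrac14(1+4d\theta)^2>2.
$$
Hence there are at most $d\log_2\kappa$ updates. ∎

### A.2 Proof of Lemma 2

The left side is a quadratic in $z$ with quadratic part $\|z\|_{H^+}^2$ and minimizer $c$. Its minimum is $x^\top Hx-x^\top H(H^+)^{-1}Hx$. By the Sherman–Morrison formula, this equals $\langle g,x\rangle^2/(1+\sigma)$. ∎

### A.3 Proof of Lemma 3

By (2), $\|g^t\|_{V^{-1}}\le8d$. Thus $\sigma^t\le\bar\sigma:=64d^2/\tau=8\sqrt d=\tau/d$.

Put $\bar\pi^{T+1}=\bar\pi^T$. Since $H^{t+1}\succeq H^t+\pi^tg^t(g^t)^\top$, we have $\det H^{t+1}\ge(1+\sigma^t)\det H^t$. Also, $\operatorname{tr}((H^1)^{-1}H^{T+1})\le R(d+T\bar\sigma)$. The AM–GM inequality for the eigenvalues gives
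$$
\sum_t\log(1+\sigma^t)\le d\log\big(R(1+\bar\sigma^2T/\tau)\big)\le d\big(2\log(1+\bar\sigma)+\log R+\log(1+T/\tau)\big).
$$
By concavity, $\sigma^t\le\bar\sigma\log(1+\sigma^t)/\log(1+\bar\sigma)$. The claim follows from $d\bar\sigma=\tau$ and $\log(1+\bar\sigma)\ge1$. ∎

## B Proof of Theorem 1

**The comparison point.** Since the $b_i$ coincide, $\mathbf b$ is the orthogonal projection of $\mathbf Ax^*$ onto the vectors with equal blocks. Hence $|\mathbf b-\mathbf Ax^*|\le\sqrt{L_{\mathbf A}}|x^*|$. By Proposition 1, there is $u^*=(x^*,y^*)\in\mathcal U$ with $|y^*|\le|x^*|$. In particular, $|u^*|^2\le4F^*/\mu_f$.

**The inner loop.** Write $u^k=(x^k,y^k)$, $e^k=u^k-u^*$ and $s^k=e^1+\dots+e^k$, so that $z^k=\beta\mathbf Ps^k$. Taking the inner product of the optimality condition for $u^k$ with $e^k$ gives
$$
\langle H^t(x^k-c^t),x^k-x^*\rangle+\beta\langle\mathbf Ps^k,s^k-s^{k-1}\rangle+\beta\langle(I-\mathbf P)(e^k-e^{k-1}),e^k\rangle=0.
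$$
Apply $2\langle Q(v-w),v\rangle\ge\|v\|_Q^2-\|w\|_Q^2$, valid for $Q\succeq0$, to each term. Sum over $k$, use convexity within each batch, and divide by $N$:
$$
\frac1T\sum_{t=1}^T\Big(\|\tilde x^t-x^*\|_{H^t}^2-\|c^t-x^*\|_{H^t}^2\Big)+\beta N\|\bar u-u^*\|_{\mathbf P}^2\le\frac\beta N|u^*|^2. \tag{3}
$$

**The outer loop.** Let $\sigma_i^t=(g_i^t)^\top(H_i^t)^{-1}g_i^t$. Lemma 2 with $z=x_i^*$ gives
$$
\|\tilde x_i^t-x_i^*\|_{H_i^t}^2\ge\|c_i^{t+1}-x_i^*\|_{H_i^{t+1}}^2+\frac{\|\tilde x_i^t\|_{(i)}^2}{1+\sigma_i^t}-\|x_i^*\|_{(i)}^2.
$$
Moreover, $\|c^1-x^*\|_{H^1}^2\le2\tau F^*$. After telescoping, the sum over $t$ in (3) is therefore at least
$$
\sum_{i,t}\frac{\|\tilde x_i^t\|_{(i)}^2}{1+\sigma_i^t}-2(T+\tau)F^*.
$$
Lemma 3 with unit weights gives $\sum_t\sigma_i^t\le\Sigma:=\tau(2+\log(1+T/\tau))$ at every node. By the triangle and Cauchy–Schwarz inequalities,
$$
T^2\|\bar x_i\|_{(i)}^2\le(T+\Sigma)\sum_t\frac{\|\tilde x_i^t\|_{(i)}^2}{1+\sigma_i^t}.
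$$
This estimate is made node by node, so it does not matter that different nodes have large $\sigma_i^t$ at different times.

**Conclusion.** Put $\nu=2\sqrt{\kappa_f}/N$. The right side of (3) is at most $2\nu F^*$, and
$$
\beta N\|\bar u-u^*\|_{\mathbf P}^2\ge\frac{\beta N}2|\bar u-\hat u|^2=\frac{L_f}\nu|\bar u-\hat u|^2\ge\frac2\nu F(\hat x-\bar x).
$$
Substituting these estimates in (3), we obtain
$$
\frac{F(\bar x)}{1+\Sigma/T}+\frac{F(\hat x-\bar x)}\nu\le\Big(1+\frac\tau T+\nu\Big)F^*.
$$
Since $\sqrt F$ is a norm, the triangle and Cauchy–Schwarz inequalities yield
$$
F(\hat x)\le(1+\Sigma/T+\nu)(1+\tau/T+\nu)F^*\le\alpha^2F^*.
$$
The algorithm evaluates $\operatorname{res}$ exactly $N+1$ times. The operation counts follow from Lemma 1 and Proposition 1. ∎

## C Proof of Theorem 2

### C.1 Proof of Proposition 2

**Parameters.** For a large absolute constant $c_0$, set
$$
\ell=\log\frac{dJR}\varepsilon,\quad\gamma=\frac{8d}\varepsilon,\quad Q=\frac{c_0\tau\ell}\varepsilon,\quad\eta=\frac\varepsilon Q,\quad T=\Big\lceil\frac{Q\ell}{\varepsilon^2}\Big\rceil.
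$$
Since $\log(1+T/\tau)=O(\ell+\log c_0)$, we can fix $c_0$ so that
$$
\tau+\gamma\log(2J/\varepsilon)+\tau\big(2+\log R+\log(1+T/\tau)\big)\le Q. \tag{4}
$$
Define the compact convex set
$$
\mathcal Z=\big\{(x,\lambda):\ x\in\mathcal Y,\ \ \lambda_j\ge\max\{\|x_j\|_{V_j},\varepsilon/J\}\ \ \forall j,\ \ C\lambda\le(1+\varepsilon)\mathbf 1\big\}.
$$
It contains $(x^\circ,\lambda^\circ)$ with $\lambda_j^\circ=\|x_j^\circ\|_{(j)}+\varepsilon/J\le2$.

**The method.** Let $y^1$ be the uniform probability vector on the rows of $C$. At step $t$, let $\bar y^t$ be the coordinatewise maximum of $y^1,\dots,y^t$, and put $\pi^t=C^\top y^t$ and $\bar\pi^t=C^\top\bar y^t$. Note that $\bar\pi^T\le R\bar\pi^1$. We also put $\bar\pi^{T+1}=\bar\pi^T$.

With $H_j^t$ and $\sigma_j^t$ defined as in Lemma 3, let
$$
\Psi_t(x,\lambda)=\sum_j\Big[\frac{\|x_j\|_{H_j^t}^2}{\lambda_j}+\gamma\bar\pi_j^t\lambda_j\log\frac{J\lambda_j}\varepsilon+\lambda_j\sum_{s<t}\pi_j^s(1+\sigma_j^s)\Big].
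$$
Let $(x^t,\lambda^t)$ minimize $\Psi_t$ over $\mathcal Z$, with value $E_t\ge0$. Request $\varepsilon$-support vectors $g_j^t$ at $x_j^t$, and put $a_j^t=\langle g_j^t,x_j^t\rangle$. For each row $e$, let $y_e^{t+1}$ be proportional to $y_e^t(1+\eta(Ca^t)_e)$. After $T$ steps, return the mean $\bar x$ of the $x^t$.

**Growth of $E_t$.** Write $\xi_j=x_j/\lambda_j$, $\xi_j^t=x_j^t/\lambda_j^t$ and $r_j=\langle g_j^t,\xi_j^t\rangle\in[0,8d]$. The Bregman divergence of $\Psi_t$ from $(x^t,\lambda^t)$ is
$$
\sum_j\Big[\lambda_j\|\xi_j-\xi_j^t\|_{H_j^t}^2+\gamma\bar\pi_j^t\,\mathrm{KL}(\lambda_j,\lambda_j^t)\Big],\qquad\mathrm{KL}(v,w)=v\log\frac vw-v+w.
$$
By optimality of $(x^t,\lambda^t)$, this divergence is at most $\Psi_t-E_t$ on $\mathcal Z$. Since $\bar\pi^t$ is nondecreasing, on $\mathcal Z$ we also have
$$
\Psi_{t+1}-\Psi_t\ge\sum_j\pi_j^t\lambda_j\big(\langle g_j^t,\xi_j\rangle^2+1+\sigma_j^t\big).
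$$
Add the two bounds and apply Lemma 2 with the vector $\sqrt{\pi_j^t}\,g_j^t$. Using $\frac{r^2}{1+\sigma}+1+\sigma\ge2r$ and $\bar\pi^t\ge\pi^t$, we get
$$
\Psi_{t+1}(x,\lambda)-E_t\ge\sum_j\pi_j^t\big[2r_j\lambda_j+\gamma\,\mathrm{KL}(\lambda_j,\lambda_j^t)\big].
$$
The minimum of the bracket over $\lambda_j>0$ is $\gamma\lambda_j^t(1-e^{-2r_j/\gamma})$. This is at least $2(1-\varepsilon)a_j^t$, because $r_j\le\varepsilon\gamma$. With $S=\sum_t\langle\pi^t,a^t\rangle$, it follows that
$$
E_{T+1}\ge2(1-\varepsilon)S.
$$

**An upper bound on $E_{T+1}$.** Since $y_e^{t+1}-y_e^t\le\eta y_e^t(Ca^t)_e$, we have $\sum_e\bar y_e^T\le1+\eta S$. Evaluate $\Psi_{T+1}$ at $(x^\circ,\lambda^\circ)$ and use Lemma 3 and (4):
$$
E_{T+1}\le\sum_j\lambda_j^\circ\Big(2\sum_t\pi_j^t+Q\bar\pi_j^T\Big)\le(1+\varepsilon)(2T+Q+\varepsilon S).
$$
As $Q\le\varepsilon T$, the two bounds on $E_{T+1}$ give $S\le(1+O(\varepsilon))T$.

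**The constraints.** We have $0\le\eta(Ca^t)_e\le16d\eta\le\varepsilon$. The normalizing factor in the update of $y^t$ is $1+\eta\langle\pi^t,a^t\rangle$. Taking logarithms in $y_e^{T+1}\le1$ therefore gives
$$
(1-\varepsilon)\sum_t(Ca^t)_e\le S+\frac{\log R}\eta\le S+\varepsilon T.
$$
Finally, $\mathbf n(\bar x)\le\frac{1+\varepsilon}T\sum_ta^t$, which proves the claim. ∎

### C.2 From even costs to norms

It suffices to find a $(1+O(\varepsilon))$-solution for $\varepsilon\le1/10$. Suppose first that we know $B\in[F^*,(1+\varepsilon)F^*]$.

Take levels $s_k=B(1+\varepsilon)^{-k}$ for $k=0,1,\dots$, down to the first one below $\varepsilon B/n$. There are $O(\varepsilon^{-1}\log(n/\varepsilon))$ of them. Let $\|\cdot\|_{(ik)}$ be the norm with unit ball $\{f_i\le s_k\}$. It satisfies the hypothesis of Lemma 1 with $a^2=\mu_f/(2s_k)$ and $\kappa=\kappa_f$.

To obtain an $\varepsilon$-support vector at $x\ne0$, find by bisection $t>0$ with $f_i(tx)\le s_k<f_i(z)$, where $z=(1+\varepsilon)tx$. This takes $O(\log(2\kappa_f/\varepsilon))$ queries. A subgradient $w$ of $f_i$ at $z$ separates $z$ from the symmetric unit ball, so $w/\langle w,z\rangle$ is an $\varepsilon$-support vector.

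Apply Lemma 1 to each norm. Then apply Proposition 2 to $\mathcal Y=\{(x_{ik}):(\sum_kx_{ik})_i\in\mathcal X\}$ and the $n+1$ constraints
$$
\sum_k\|x_{ik}\|_{(ik)}\le1\quad(i=1,\dots,n),\qquad\sum_{i,k}\frac{s_k}{(1+2\varepsilon)B}\|x_{ik}\|_{(ik)}\le1.
$$
These constraints hold if each $x_i^*$ is placed in the lowest level containing it, because that level is at most $(1+\varepsilon)f_i(x_i^*)+\varepsilon B/n$.

We obtain a point that satisfies them up to a factor $\zeta=1+O(\varepsilon)$. Put $x_i=\sum_k\bar x_{ik}$. Then $x\in\mathcal X$, and convexity with $f_i(0)=0$ gives
$$
F(x/\zeta)\le\frac1\zeta\sum_{i,k}s_k\|\bar x_{ik}\|_{(ik)}\le(1+2\varepsilon)(1+\varepsilon)F^*.
$$
By convexity again, $x$ is an $\alpha$-solution with $\alpha=\zeta(1+2\varepsilon)(1+\varepsilon)$.

To remove the knowledge of $B$, note that $F^*\in[B_0,\kappa_fB_0]$ with $B_0=\frac{\mu_f}2\operatorname{dist}^2(0,\mathcal X)$. Try all $O(\varepsilon^{-1}\log(2\kappa_f))$ values on a geometric grid, skipping those for which $\mathcal Z$ is empty. Keep the output with the least $F(x/\alpha)$. Each node handles its levels in turn, so the number of rounds is as stated. ∎

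## D Proof of Theorem 3

The nodes form a chain. Each node hides a direction that the next node needs, and reveals it only after $s$ further queries. Queries made before a node's turn do not shorten this delay.

### D.1 Example functions

Set
$$
D=\lfloor d/3\rfloor,\quad s=\min\{T,\lfloor D/4\rfloor\},\quad k=\lceil T/s\rceil,\quad\lambda=6\alpha k,\quad\Lambda=27s\lambda^2,
$$
$$
\eta=5\sqrt{\frac{\log D}D},\qquad\omega=\frac1{\eta\sqrt D},\qquad\lambda_l=\lambda\Big(3-\frac{l-1}s\Big)\quad(1\le l\le s+1).
$$
We have $T\le ks\le2T$, and either $k=1$ or $k=O(T/d)$. For small enough $c$, the hypotheses imply that $D$ is large and
$$
k\le\min\{n,D\},\qquad6\lambda\eta\le\omega\le1,\qquad1+s\Lambda\le\kappa_f. \tag{5}
$$
Adding dummy rounds, we assume that the algorithm makes exactly $ks$ rounds.

Split the first $3D$ coordinates of each node $j\le k$ into $(p_j,q_j,r_j)\in(\mathbb R^D)^3$. Fix a unit vector $v_1$ and impose the coupled constraints
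$$
p_1=v_1,\qquad p_{j+1}=r_j\quad(j<k).
$$
For finite sets $G_j$ constructed below, define
$$
h_j(x)=\max\Big\{|p|,\ |r|,\ \max_{g\in G_j}|\langle g,(p,q,r)\rangle|\Big\},
$$
$$
f_j(x)=\min_y\Big\{\frac12h_j(y)^2+\frac\Lambda2|x-y|^2\Big\}+\frac{|x|^2}{2s}. \tag{6}
$$
The remaining nodes have cost $|x|^2/(2s)$ and do not enter the constraints. All costs are even, homogeneous of degree two, $1/s$-strongly convex and $(\Lambda+1/s)$-smooth. They are thus squared norms with condition number at most $\kappa_f$.

Call the minimizer $y$ in (6) the *anchor* of the query $x$. It is characterized by
$$
\Lambda(x-y)\in h_j(y)\,\partial h_j(y). \tag{7}
$$
The value and gradient of $f_j$ at $x$ are determined by $y$ and $h_j(y)$. Consequently, adding vectors to $G_j$ preserves an earlier answer whenever it leaves $h_j$ unchanged at the anchor.

### D.2 The resisting oracle

Epoch $j$ consists of rounds $(j-1)s+1,\dots,js$. To *draw* a unit vector from a subspace, we sum an orthonormal basis with independent random signs and normalize. Node $j$ is treated as follows.

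1. **Before epoch $j$**, answer as if $h_j$ were $h^0(x)=\max\{|p|,|r|,\omega|q|\}$.
2. **At the start of epoch $j$**, let $G_j$ consist of the *walls* $(0,\omega q/|q|,0)$, where $q$ ranges over the nonzero $q$-parts of the node's anchors so far.
3. **In round $l$ of epoch $j$**, draw $u_l\in\mathbb R^D$ orthogonal to $u_1,\dots,u_{l-1}$, to the $q$-part of the current query, and to the $q$-parts of the node's earlier anchors in this epoch. Add the *decoy* $\lambda_l(v_j,-u_l,0)$ to $G_j$, and then answer.
4. **At the end of epoch $j$**, draw $v_{j+1}$ from $\mathbb R^D$ and add the *link* $\lambda(v_j,0,-v_{j+1})$. The set $G_j$ is now final, and later queries are answered by (6).

The vectors $u_l$ depend on $j$, which we suppress in the notation.

We claim that with positive probability all of the following hold.

- **(a)** Every drawn vector $w$ satisfies $|\langle w,z\rangle|\le\eta|z|$ for every $p$-, $q$- or $r$-part $z$ of every earlier anchor at nodes $1,\dots,k$.
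- **(b)** The output of the algorithm satisfies $|\langle v_{k+1},r_k\rangle|\le\eta|r_k|$.
- **(c)** Every wall direction $q/|q|$ of node $j$ satisfies $|\langle q/|q|,u_1+\dots+u_s\rangle|\le\eta\sqrt s$.

Each draw is from a subspace of dimension at least $D/2$. Conditionally on the past, it therefore satisfies $\mathbb E\,e^{\langle w,z\rangle}\le e^{|z|^2/D}$ for every fixed $z$. The output is fixed before $v_{k+1}$ is drawn, and the walls are fixed before the $u_l$ are drawn.

By the Chernoff bound, iterating the conditional estimate in case (c), each inequality fails with probability at most $2e^{-\eta^2D/4}\le2D^{-6}$. There are at most $2D^5$ inequalities, which proves the claim. Fix an outcome satisfying (a)–(c).

### D.3 Consistency of the answers

We check that every answer is correct for the final $f_j$. Let $y$ be an anchor with parts $(p,q,r)$, and let $h$ be the value at $y$ of the seminorm used for the answer.

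**Anchors before epoch $j$.** After step 2, $h_j(y)=h^0(y)=h$. If $h>0$, the gradient of each active piece of $h^0$ is a subgradient of $h_j$ at $y$, so (7) still holds. If $h=0$, it holds trivially.

By (a) and (5), each later decoy has absolute value at $y$ at most
$$
3\lambda\eta(|p|+|q|)\le6\lambda\eta h/\omega\le h.
$$
The link has absolute value at most $\lambda\eta(|p|+|r|)\le h$. Node $1$ has no such anchors, so $v_1$ need not be random.

**The anchor in round $l$ of epoch $j$.** The $q$-part of the query is orthogonal to $u_l$. The $q$-part of every subgradient of the current $h_j$ has inner product at most $\lambda_l$ with $u_l$ in absolute value. Hence (7) gives $|\langle u_l,q\rangle|\le\lambda_lh/\Lambda$. The current decoy then shows that
$$
h\ge\lambda_l|\langle v_j,p\rangle|-\lambda_l^2h/\Lambda.
$$
Since $\lambda_l/(1+\lambda_l^2/\Lambda)\ge\lambda_l-27\lambda^3/\Lambda=\lambda_{l+1}$, we obtain
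$$
\lambda_{l+1}|\langle v_j,p\rangle|\le h.
$$
Every later $u_{l'}$ is orthogonal to $q$, and $\lambda_{l'}\le\lambda_{l+1}$. So later decoys have absolute value at most $h$ at $y$. Because $\lambda_{l+1}\ge2\lambda$, the link has absolute value at most $h/2+\lambda\eta|r|\le h$.

All answers thus agree with the final instance. Being deterministic, the algorithm produces the same queries and the same output when run on that instance.

### D.4 Deriving the lower bound

The point with blocks $(v_j,\,u_1+\dots+u_s,\,v_{j+1})$ and all other coordinates zero is feasible. Every decoy and link vanishes on it. By (c), every wall has absolute value at most $\omega\eta\sqrt s\le1$. Therefore
$$
F^*\le k\Big(\frac12+\frac{s+2}{2s}\Big)\le2k.
$$

Now let $x$ be the output, which we may assume feasible. The constraints, the links and (b) give
$$
1=\sum_{j=1}^k\big(\langle v_j,p_j\rangle-\langle v_{j+1},r_j\rangle\big)+\langle v_{k+1},r_k\rangle\le\frac2\lambda\sum_{j=1}^kh_j(x_j).
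$$
Each $h_j$ is Lipschitz with constant $3\sqrt2\,\lambda\le\sqrt\Lambda$. Hence $h_j(x_j)\le h_j(y)+\sqrt\Lambda\,|x_j-y|$ for every $y$, and (6) yields $h_j(x_j)^2\le4f_j(x_j)$. It follows that
$$
F(x)\ge\frac1{4k}\Big(\frac\lambda2\Big)^2=\frac94\alpha^2k>\alpha^2F^*.
$$
So $x$ is not an $\alpha$-solution. ∎

## E Proof of Corollary 1

Theorem 3 gives the lower bound once $d$ exceeds a constant depending on $\alpha$. For smaller $d$, the stated minimum is bounded by a constant. Theorem 2 gives the upper bound $d^{3/2}$.

For the other two upper bounds, note that a feasible $x$ with $F(x)\le\alpha F^*$ is an $\alpha$-solution by convexity. The accelerated gradient method on $\mathcal X$ [7], started at the projection of $0$, achieves
$$
F(x)-F^*=O(L_f|x^*|^2/T^2)=O(\kappa_fF^*/T^2)
$$
in $T$ rounds. So $O(\sqrt{\kappa_f})$ rounds suffice.

Finally, $x^*$ lies in the ball of radius $\sqrt{\kappa_f}\operatorname{dist}(0,\mathcal X)$ about the origin, and $F\le\kappa_f^2F^*$ on this ball. The center-of-gravity method [5] on its intersection with $\mathcal X$ needs $O(nd\log(2\kappa_f))$ rounds. ∎
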